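\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathbf{L}}

\begin{document}
\title{Optimal Delivery in Decentralized Multi-access Coded Caching Is as Hard as
Index Coding, Already with Two Caches per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-access coded caching with decentralized prefetching. Every cache stores a
uniformly random fraction $\gamma$ of each file, every user reads $r$ caches, and any number
of users may share a set of caches. Demands are distinct and files are large. For $r=1$ the
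optimal delivery rate has a closed form. Dutta, Thomas and Rajan found it for monotone
user-to-cache associations with any $r$, and asked for an optimal scheme for arbitrary
associations. We show that, for every fixed $r\ge2$ and rational $\gamma\in(0,1)$, this
problem contains the general index coding problem. From any index coding instance we
construct an association whose optimal rate is an explicit nonconstant affine function of
the symmetric capacity of the instance. The construction takes polynomial time when user
multiplicities are written in binary. The identity is exact, and holds both for unrestricted
codes and for linear codes over each finite field. Combined with known results, it shows that
nonlinear delivery can be strictly better than every linear delivery, that the best linear
rate depends on the characteristic of the field, and that no algorithm decides whether the
acyclic index coding bound is tight for a given association.
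\end{abstract}

\begin{IEEEkeywords}
Coded caching, decentralized caching, index coding, multi-access coded caching,
nonlinear codes, undecidability.
\end{IEEEkeywords}

\section{Introduction}

Coded caching uses content stored near the users to make one transmission useful to many of
them \cite{MaN}. Under decentralized prefetching \cite{MaNdec}, each cache picks its content
at random, so only the delivery phase remains to be designed. In a multi-access system
\cite{HKD} a user reads several caches. The delivery then depends on the user-to-cache
association, that is, on how many users read each set of caches.

With uncoded prefetching, delivery is an index coding problem. General index coding is
intractable, but the instances that come from caching are highly symmetric, and many have
been solved exactly. This is so for dedicated caches \cite{WTP,YMA}, for shared caches
\cite{PUE,DT}, and for the combinatorial multi-access topology \cite{MKR,BE}. In each of
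these cases a linear scheme meets a bound obtained from acyclic sets of messages. Optimal
delivery has also been found recently for a particular placement on the cyclic topology
\cite{WWCC}.

Dutta, Thomas and Rajan \cite{DTR} considered decentralized prefetching in which every set of
$r$ caches may serve any number of users. They gave a linear scheme and an acyclic lower
bound, and showed that the two agree when these numbers are nonincreasing in a certain order
of the cache sets. They left open the optimal delivery for an arbitrary association. For
arbitrary access topologies, Yang \emph{et al.} \cite{Yang} have since given a general
delivery framework and an index coding converse, without an exact characterization. The
closest hardness result that we know concerns clique cover delivery with arbitrarily chosen
cache contents \cite{AONA}. It says nothing about the present model, where the cache contents
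are uniformly random and only the association can be chosen.

In this paper we show that the open problem of \cite{DTR} has no algorithmic solution, and
that the transition occurs between one and two caches per user. Fix any $r\ge2$ and any
rational cache fraction $\gamma\in(0,1)$, and consider distinct demands and large files. Our
contributions are as follows.
\begin{itemize}
\item From any index coding instance $\I$ and any rational $b\ge1$, we construct an
association $\LL$ and rationals $\tau,\Delta>0$ such that the optimal delivery rate is
\begin{equation}\label{eq:intro}
R^*(\LL)=\tau+\Delta\Big(1-\frac{b}{\beta(\I)}\Big)^{+},
\end{equation}
where $\beta(\I)$ is the broadcast rate of $\I$. The same identity relates the optimal linear
rates over every finite field (Theorem~\ref{thm:main}).
\item Using the instances of \cite{BKL}, we obtain an association for which nonlinear
delivery beats linear delivery over all finite fields, and associations whose linear rate
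depends on the characteristic (Corollary~\ref{cor:nonlinear}).
\item Using the theorems of \cite{Yashfe} and \cite{Chen}, we show that it is undecidable
whether the acyclic bound is tight, and whether linear delivery is optimal
(Corollaries~\ref{cor:tight} and~\ref{cor:linopt}).
\item The main tool is an exact reduction rule: under a simple condition on the side
information, deleting a clique of messages lowers the broadcast rate by exactly the size of
one of them, even for nonlinear codes (Lemma~\ref{lem:clique}).
\end{itemize}

Earlier equivalences of this kind reduce network coding to index coding \cite{ESG,EEL} and
to two-unicast networks \cite{KATW}. There the target instance can be designed freely. Here
the placement creates a subfile for every subset of the caches, and every user wants all the
subfiles of its file that it lacks. The difficulty is to account exactly for these
exponentially many unavoidable messages. In Section~\ref{sec:core} we force alignment with
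auxiliary receivers that have few spare dimensions, an idea used for linear codes in
\cite{MCJ}.

Section~\ref{sec:model} gives the model and the index coding preliminaries.
Section~\ref{sec:clique} proves the reduction rule. Section~\ref{sec:embed} embeds an index
coding instance in a network with large access sets, and Section~\ref{sec:two} brings the
access degree down to $r$. Section~\ref{sec:cons} draws the consequences, and
Section~\ref{sec:concl} concludes.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $q=1-\gamma$. Symbols
lie in a finite field $\F$, and logarithms are to base $|\F|$. A string has \emph{size} $s$
if it has $sF+o(F)$ symbols, where $F$ is the file length.

\section{System Model and Preliminaries}\label{sec:model}

A server holds $N$ independent uniform files of $F$ symbols each. Each of $c$ caches stores
an independent, uniformly random fraction $\gamma=M/N$ of every file. The symbols of a file
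that are stored in exactly the caches $T\subseteq[c]$ form the subfile with \emph{index} $T$.
With probability tending to one, its size is
\[
p(T)=\gamma^{|T|}q^{\,c-|T|}.
\]
An \emph{association of degree $r$} is a list $\LL=(L_A)$ of nonnegative integers, where
$L_A$ users read the $r$-set $A\subseteq[c]$. There are $K=\sum_AL_A\le N$ users, and they
request distinct files. The server answers over a noiseless shared link. Let $R^*(\LL)$ be
the infimum of the sizes of broadcasts that allow all users to decode with error probability
tending to zero. It does not depend on $\F$. Let $R^*_\F(\LL)$ be the same infimum over
$\F$-linear encoders. The per-user rates of \cite{DTR} are obtained on dividing by $K$.

\subsection{Review of Index Coding}

An instance $\J$ has a finite set $\M$ of independent uniform messages with sizes
$s(m)\ge0$, and finitely many receivers. Each receiver knows some messages and wants some
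others. We write $s(A)=\sum_{m\in A}s(m)$. The broadcast rate $\beta(\J)$ is the infimum of the
sizes of broadcasts that satisfy all receivers with vanishing error, and $\beta_\F(\J)$ is its
linear version. Both are homogeneous, nondecreasing and continuous in the sizes. Neither
changes if messages with the same wanting and knowing receivers are merged. When all sizes
are one, $1/\beta$ is the symmetric capacity.

Both rates equal their zero-error versions (cf.\ \cite{LE}). Indeed, if at least half of all
message tuples are decoded correctly, then $O(F)$ translates of this set cover all tuples,
and naming a translate costs $O(\log F)$ symbols. A linear code with error probability below
$1/2$ can be decoded without error.

\textit{Convention:} Up to and including Theorem~\ref{thm:two}, the symbol $\beta$ stands for
either the unrestricted rate or the linear rate over a fixed $\F$. All statements are proved
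for both.

A \emph{test channel} consists of independent finite random variables $(W_m)_{m\in\M}$ and a
finite random variable $X$, which need not be a function of them. It defines
\[
h(A)=I(W_A;X\mid W_{\M\setminus A}),\qquad A\subseteq\M.
\]
In the linear case we allow only the functions $h(A)=\operatorname{rank}[G_m]_{m\in A}$, which
arise from uniform $W_m$ and $X=\sum_mG_mW_m$. Let $\HH$ be the closure of the set of
nonnegative multiples of these functions. Put $h(A\mid B)=h(A\cup B)-h(B)$. For a test channel
and disjoint $A,B$,
\[
h(A\mid B)=I\big(W_A;X,W_{\M\setminus(A\cup B)}\big),
\]
which is nonnegative and nonincreasing in $B$. Hence every $h\in\HH$ is monotone and
submodular. The class $\HH$ is closed under three operations:
\begin{itemize}
\item grouping several messages into one;
\item deleting a set $B$ of messages (append $W_B$ to $X$, or drop the columns of $B$);
\item passing to $h(\cdot\mid B)$ (regard $W_B$ as channel noise, or take the quotient by the
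columns of $B$).
\end{itemize}

A \emph{request} is a pair $(z,m)$ such that receiver $z$ wants $m$. Let $N(z,m)$ be the set
of messages other than $m$ that $z$ does not know. Call $h\in\HH$ \emph{feasible} if
$h(m\mid N(z,m))\ge s(m)$ for every request. By the chain rule and submodularity, a feasible
$h$ satisfies
\begin{equation}\label{eq:dec}
h(A\mid B)\ge s(A)
\end{equation}
whenever $A\cap B=\emptyset$ and some receiver wants all of $A$ and knows none of $B$.

The next lemma is a variant of the multi-letter description of index coding capacity
\cite{AK}. We prove it because we need it for noisy test channels.

\begin{lemma}\label{lem:coding}
(a) Some feasible $h$ has $h(\M)\le\beta(\J)$ and $h(A)\le s(A)$ for all $A$.

(b) Every feasible $h$ satisfies
\[
\beta(\J)\le\max_{(z,m)}\big[s(m)+h(N(z,m))\big]\le h(\M).
\]
\end{lemma}
\begin{IEEEproof}
For (a), take codes whose rates tend to $\beta(\J)$ and whose errors vanish. View them as
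test channels and take a limit point of $h/F$. Fano's inequality gives feasibility.

The second inequality in (b) is immediate from feasibility. For the first, by homogeneity and
continuity we may assume that $h$ comes from a test channel, and that $s(m)<h(m\mid N(z,m))$
for every request with $s(m)>0$. The other requests can be ignored. Let $R$ exceed the maximum
in (b), and let $\delta>0$ be small.

In the unrestricted case, draw $|\F|^{s(m)F}$ i.i.d.\ words of length $F$ from the law of
$W_m$, one for each value of message $m$. Draw $|\F|^{(h(\M)+\delta)F}$ words from the law of
$X$, and assign them independently and uniformly to $|\F|^{RF}$ bins. Since $h(\M)=I(W_\M;X)$,
the covering lemma \cite{EGK} shows that, with high probability, the encoder finds an
$X$-word jointly typical with the message words. It sends the bin of this word.

Consider a request $(z,m)$. Put $B=N(z,m)$, and let $S$ be the set known to $z$. The receiver
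looks for a word of $m$ and an $X$-word in the bin that are jointly typical with the words of
$S$. The true pair qualifies. A wrong word of $m$ qualifies with the selected $X$-word with
vanishing probability, since $s(m)<I(W_m;X,W_S)$. The expected number of qualifying pairs
made of a wrong word of $m$ and another $X$-word has exponent at most
\[
s(m)+h(\M)-R-I(X;W_m,W_S)+2\delta=s(m)+h(B)-R+2\delta<0.
\]

In the linear case, replace each $G_m$ by the direct sum of $F$ copies of it. Send
$\Pi\sum_mG_mV_mw_m$, where $w_m$ is the message, $V_m$ is a uniformly random matrix, and $\Pi$
is a uniformly random matrix with $\lceil RF\rceil$ rows. Let $U$ be the span of the columns of
$[G_{m'}]_{m'\in B}$. Modulo $U$, the matrix $G_m$ has rank $h(m\mid B)F$. Hence $G_mV_m$ is
injective modulo $U$ with high probability. The space $U+\operatorname{im}(G_mV_m)$ has
dimension at most $(h(B)+s(m))F$, so $\Pi$ is injective on it with high probability. Thus $z$
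decodes $m$.
\end{IEEEproof}

\subsection{Index Coding and Coded Caching}

It is convenient to allow unequal access degrees and fractional numbers of users. A
\emph{network} $\N$ has $c$ caches and a finite list of receivers. Receiver $z$ has a nonempty
access set $A_z\subseteq[c]$ and a load $\ell_z>0$. We identify $\N$ with the following
instance. For every $z$ and every $T$ disjoint from $A_z$, there is a message $(z,T)$ of size
$\ell_zp(T)$. It is wanted by $z$, and it is known to $y$ exactly when
$T\cap A_y\ne\emptyset$.

An association $\LL$ is the network with one receiver of load $L_A$ for each $A$ with $L_A>0$.
Its broadcast rates are $R^*(\LL)$ and $R^*_\F(\LL)$. This is because users with equal side
information can be merged, and symbols that nobody needs can be fixed.

The \emph{acyclic bound} of a network is
\begin{equation}\label{eq:alpha}
\alpha(\N)=\max_{z_1,z_2,\dots}\ \sum_i\ell_{z_i}\,q^{|A_{z_1}\cup\dots\cup A_{z_i}|},
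\end{equation}
where the maximum is over all orderings of the receivers. The $i$-th term counts the messages
of $z_i$ that no earlier receiver knows. By \eqref{eq:dec} and the chain rule,
$\alpha(\N)\le\beta(\N)$. The lower bound of \cite{DTR} is the sum in \eqref{eq:alpha} for one
fixed ordering. For $r=1$ one may sort the caches so that $L_1\ge L_2\ge\cdots$, and then
$R^*(\LL)=R^*_\F(\LL)=\alpha(\LL)=\sum_iL_iq^i$ \cite{DT,DTR}.

\section{Removal of Cliques}\label{sec:clique}

Sending the sum of a clique of messages is always possible. We show that, under a condition on
the remaining receivers, it is also optimal, whatever the rest of the instance is.

\begin{lemma}\label{lem:clique}
Let $Q=\{m_1,\dots,m_e\}$ be messages of $\J$ of equal size $\mu$. Suppose that $m_j$ is wanted
only by $z_j$, and that $z_j$ knows $Q\setminus\{m_j\}$. Suppose also that every receiver either
knows no message of $Q$, or knows every message known to some $z_j$. Then
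\[
\beta(\J)=\beta(\J-Q)+\mu,
\]
where $\J-Q$ is the instance with $Q$ deleted.
\end{lemma}
\begin{IEEEproof}
Sending $m_1+\dots+m_e$ and a code for $\J-Q$ proves ``$\le$''.

For the converse, assume $\mu>0$ and take codes for $\J$ of rate $R$ and vanishing error. Let
$W$ denote the messages outside $Q$. Let each message of $Q$ have $n_1$ symbols, and put
$n_0=n_1-\lceil\sqrt F\rceil$. Let $\sigma$ be uniform on $\F^{n_0}$. In place of the messages
of $Q$, feed the encoder the tuple
\[
x(\sigma)=G\sigma+g\in(\F^{n_1})^e,
\]
where the matrix $G$ and the vector $g$ are uniformly random and known to all. The tuples
$x(\sigma')$, for $\sigma'\in\F^{n_0}$, are uniform and pairwise independent. Let $X$ be the
broadcast.

We claim that $\sigma$ can be recovered from $X$ and the part of $W$ known to $z_j$. For each
candidate $\sigma'$, run the decoder of $z_j$ for $m_j$, supplying $x_l(\sigma')$ as the value of
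$m_l$ for all $l\ne j$. Accept $\sigma'$ if the output is $x_j(\sigma')$. The true $\sigma$ is
accepted with probability $1-o(1)$. If $\sigma'\ne\sigma$, then $x_j(\sigma')$ is uniform and
independent of all the inputs of the decoder. So $\sigma'$ is accepted with probability
$|\F|^{-n_1}$, and the union bound proves the claim.

Every receiver can now decode its wanted messages outside $Q$ without being given any message
of $Q$. A receiver that knew none of $Q$ uses its original decoder. Any other receiver first
recovers $\sigma$, hence all of $Q$, and then uses its original decoder. Fix $(G,g)$ so that all
these decodings succeed with probability $1-o(1)$.

Regard $(W,X)$ as a test channel for $\J-Q$, with $\sigma$ as noise. If the encoder is linear,
the resulting $h$ is a rank function, taken modulo the columns of $\sigma$. By Fano's
inequality, every limit point of $h/F$ is feasible for $\J-Q$. Since $X$ is a function of
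$(W,\sigma)$ and $\sigma$ is recoverable from $(W,X)$,
\[
I(W;X)=H(X)-I(\sigma;X\mid W)\le(R-\mu)F+o(F).
\]
Lemma~\ref{lem:coding}(b) gives $\beta(\J-Q)\le R-\mu$.
\end{IEEEproof}

We next remove many cliques at once. Let $\Z$ be a partially ordered set of receivers of a
network. Suppose that the caches are partitioned into a set $E$, possibly empty, and nonempty
blocks $P_z$ for $z\in\Z$, so that
\begin{equation}\label{eq:layer}
A_z\setminus E=\bigcup_{y\le z}P_y\quad(z\in\Z),\qquad
A_y\subseteq A_z\quad(y\le z),\qquad
A_z\subseteq E\quad(z\notin\Z).
\end{equation}
The \emph{layer of height $\eta$} consists of a piece of size $\eta(q^{-|P_z|}-1)p(T)$ of every
message $(z,T)$ with $z\in\Z$ and $T\cap E=\emptyset$.

\begin{lemma}\label{lem:layer}
Let $\J$ be obtained from the network by reducing message sizes, and suppose that $\J$ still
contains the layer. Deleting the layer lowers $\beta(\J)$ by exactly $\eta(q^{|E|}-q^c)$.
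Moreover, for any ordering of all receivers that extends the order on $\Z$, the layer
contributes at least this amount to the sum in \eqref{eq:alpha}.
\end{lemma}
\begin{IEEEproof}
For $H\subseteq\Z$, let $p_H$ be the sum of $p(T)$ over the sets $T$ that avoid $E$ and meet
exactly the blocks $P_z$ with $z\in H$. We call $H$ the pattern of such a set $T$. Merge the
pieces that have the same receiver and the same pattern.

For $H\ne\emptyset$, let $Q_H$ contain the piece of $z$ with pattern $H\setminus\{z\}$, for each
minimal element $z$ of $H$. Receiver $z$ has a piece with pattern $H'$ exactly when no
$y\le z$ lies in $H'$. Hence the sets $Q_H$ partition the layer. Every piece of $Q_H$ has size
\[
\eta(q^{-|P_z|}-1)\,p_{H\setminus\{z\}}=\eta\,p_H.
\]

A minimal element $z$ of $H$ knows the other pieces of $Q_H$, because their patterns contain
$z$. A receiver that equals or lies above some element of $H$ also equals or lies above a
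minimal one, and so knows all that this minimal element knows. Every other receiver knows no
piece of $Q_H$. Lemma~\ref{lem:clique} therefore removes the sets $Q_H$ one at a time. The total
decrease is $\eta\sum_{H\ne\emptyset}p_H=\eta(q^{|E|}-q^c)$.

For the last claim, the first element of $H$ in the ordering is minimal in $H$, and no earlier
receiver knows a piece of $Q_H$. So its piece is counted in \eqref{eq:alpha}.
\end{IEEEproof}

\section{Embedding an Index Coding Instance}\label{sec:embed}

Let $\I$ have messages $1,\dots,k$ of size one and receivers $1,\dots,n$, where $n\ge1$.
Receiver $j$ wants message $f(j)$, and $N_j$ is the set of other messages that it does not
know. Every message is wanted by someone. Any nontrivial instance with integer sizes takes this
form after splitting messages and receivers and deleting unwanted messages. Note that
$\beta(\I)\ge1$. Fix a rational $b\ge1$.

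We first build a core instance whose rate encodes $\beta(\I)$. We then build a network that
reduces exactly to the core.

\subsection{The Core Instance}\label{sec:core}

The core $\J_0$ has receivers $u_j,v_j$ for $j\in[n]$, and $t_i$ for $0\le i\le k$. Put
\[
B_0=\{u_1,\dots,u_n\},\qquad
B_i=\{v_j:f(j)=i\}\cup\{u_j:i\in N_j\}\quad(i\in[k]).
\]
Then $|B_i|\le n$. None of these sets contains another: for $i\ge1$ and $f(j)=i$, the receiver
$v_j$ lies only in $B_i$, while $u_j\in B_0\setminus B_i$. The messages of $\J_0$ are listed in
Table~\ref{tab:core}.

\begin{table}[h]
\centering
\caption{Messages of the core instance.}\label{tab:core}
\begin{tabular}{|c|c|c|c|}
\hline
Message & Size & Wanted by & Unknown exactly to\\ \hline
$m_0$ & $\nu_0$ & $t_0$ & $B_0\cup\{t_0\}$\\
$m_i$, $i\in[k]$ & $\nu$ & $t_i$ & $B_i\cup\{t_i\}$\\
$a_j$, $j\in[n]$ & $w$ & $u_j$ & $u_j,v_j$\\
$a'_j$, $j\in[n]$ & $w$ & $v_j$ & $u_j,v_j$\\
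$e_j$, $j\in[n]$ & $\pi$ & $u_j$ & $u_j$\\
$e'_j$, $j\in[n]$ & $\pi'$ & $v_j$ & $v_j$\\ \hline
\end{tabular}
\end{table}

Informally, $v_j$ forces $a_j$ to align with $m_{f(j)}$, while $u_j$ must separate $a_j$ from the
messages $m_i$ with $i\in N_j$. Together they impose the decoding condition of receiver $j$ of
$\I$.

\begin{lemma}\label{lem:core}
Suppose that $w>0$ and
\begin{equation}\label{eq:cond}
\nu\ge w,\qquad \nu_0\ge\nu+w,\qquad \nu_0+\pi=\nu+\pi'-(b-1)w.
\end{equation}
Then, with $D=\nu+w+\pi'$,
\[
\beta(\J_0)=D+w\Big(1-\frac b{\beta(\I)}\Big)^+.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Delivery scheme.} Let $\rho=w\min\{1,b/\beta(\I)\}$. For $i\in[k]$ and $j\in[n]$, split
$m_i=(m_i^1,m_i^2)$ and $a_j=(a_j^1,a_j^2)$ so that the first parts have size $\rho$. The strings
\[
Y_i=m_i^1+\sum_{j:f(j)=i}a_j^1
\]
are independent and uniform. Let $X_1$ be their encoding by a code for $\I$. Up to an
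arbitrarily small excess, its size is $\rho\beta(\I)\le bw$. Define also
\[
X_2=m_0+\Big(\sum_{i\in[k]}m_i^2,\ \sum_ja'_j,\ 0\Big),\qquad
X_3=\sum_j(a_j^2,e_j),\qquad X_4=\sum_je'_j.
\]
The zero padding in $X_2$ is possible because $\nu_0\ge\nu+w$.

Every receiver can decode from $\Xi=(X_1,X_2,X_3,X_4)$:
\begin{itemize}
\item Receiver $u_j$ knows $Y_i$ for all $i\notin N_j\cup\{f(j)\}$, so it obtains $Y_{f(j)}$ from
$X_1$. It knows every other term of $Y_{f(j)}$, so it obtains $a_j^1$. It obtains $a_j^2$ and
$e_j$ from $X_3$.
\item Receiver $v_j$ obtains $a'_j$ from $X_2$ and $e'_j$ from $X_4$.
\item Receiver $t_0$ obtains $m_0$ from $X_2$. For $i\ge1$, receiver $t_i$ knows everything except
$m_i$. It obtains $m_i^1$ from $X_1$ and $m_i^2$ from $X_2$.
\end{itemize}
Given the side information of $v_j$, the string $\Xi$ is a function of
$(Y_{f(j)},m_{f(j)}^2,a_j^2,a'_j,e'_j)$, whose size is $D+w-\rho$. Every other receiver knows
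$X_4$, and by \eqref{eq:cond} the size of $(X_1,X_2,X_3)$ is at most
\[
bw+\nu_0+(w-\rho)+\pi=D+w-\rho.
\]
So each receiver has a list of candidates for $\Xi$ with exponent at most $D+w-\rho$. The server
sends a random linear hash of $\Xi$ of slightly larger size. By the union bound, all receivers
recover $\Xi$ with high probability. The scheme is linear if the code for $\I$ is linear.

\emph{Lower bound.} Take $h$ from Lemma~\ref{lem:coding}(a), and write $\beta(\J_0)=D+x$.
Applying \eqref{eq:dec} to $v_j$ and to $t_{f(j)}$ gives
\[
h(\{m_{f(j)},a_j\})\le D+x-w-\pi'=\nu+x,\qquad h(m_{f(j)})\ge\nu.
\]
Hence $0\le h(a_j\mid m_{f(j)})\le x$. It remains to prove $x\ge w(1-b/\beta(\I))$, so we may
assume that $\rho':=w-x$ is positive.

Let $U_j=\{m_i:i\in N_j\}$. By \eqref{eq:dec} for $u_j$ and submodularity,
\begin{equation}\label{eq:c1}
h(m_{f(j)}\mid U_j\cup\{m_0\})\ge h(a_j\mid U_j\cup\{m_0\})-h(a_j\mid m_{f(j)})\ge\rho'.
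\end{equation}
Also by \eqref{eq:dec}, we have $h(U_j\cup\{m_0\})\le D+x-w-\pi$ and $h(m_0)\ge\nu_0$. With
\eqref{eq:cond}, this gives
\begin{equation}\label{eq:c2}
h(U_j\mid m_0)\le x+(b-1)w=bw-\rho'.
\end{equation}
By \eqref{eq:c1}, the restriction of $h(\cdot\mid m_0)/\rho'$ to $\{m_1,\dots,m_k\}$ is feasible
for $\I$. Lemma~\ref{lem:coding}(b) and \eqref{eq:c2} now give $\beta(\I)\le bw/\rho'$, which is
the required inequality.
\end{IEEEproof}

\subsection{The Network}

Let $d$ be the least positive integer for which
\begin{equation}\label{eq:theta}
\theta:=q^d\le\min\Big\{\frac{q^{k+1}}{4n},\ \frac1{b+4}\Big\}.
\end{equation}
The network $\N_\I$ has the receivers of $\J_0$, further receivers $\bar t_0,\dots,\bar t_k$,
and one receiver $g$. Order them by placing $t_i$ above $B_i\cup\{\bar t_i\}$, and $g$ above
all the $u_j$, $v_j$ and $\bar t_i$. There are no other relations.

\textit{Caches.} Each receiver $z$ has its own block $P_z$ of caches, with
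\begin{gather*}
|P_{u_j}|=|P_{v_j}|=d,\qquad |P_{t_i}|=|P_g|=1,\\
|P_{\bar t_0}|=dn,\qquad |P_{\bar t_i}|=d(2n-|B_i|)+1\quad(i\in[k]).
\end{gather*}
Receiver $z$ reads the blocks $P_y$ with $y\le z$. There are also $2n$ \emph{selector} caches
$x_j,y_j$ for $j\in[n]$. Every receiver except $u_j$ and $v_j$ reads $x_j$, and every receiver
except $v_j$ reads $y_j$. The blocks $P_{\bar t_i}$ serve only to make
$|A_{t_i}|=|A_{t_0}|+1$ for all $i\in[k]$.

\textit{Loads.} Put
\[
w=\gamma q^{2n-1}\theta(1-\theta),\qquad
\Lambda=\frac w\gamma\Big(\frac1{q\theta}-b+1\Big),\qquad
\kappa=\frac{q\Lambda}{2\gamma},\qquad
\lambda=\Lambda q^{-|A_{t_0}|}.
\]
By \eqref{eq:theta},
\begin{equation}\label{eq:Lambda}
\gamma\Lambda\ge4w/q.
\end{equation}
Each receiver $z$ has the base load $q^{-|P_z|}-1$. Each $t_i$ has the additional load
$\lambda$, and $g$ has the additional load $\kappa q^{-|A_g|}$.

\begin{theorem}\label{thm:embed}
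There is an explicit rational $\tau_0>0$, independent of the class of codes, such that
\[
\beta(\N_\I)=\tau_0+w\Big(1-\frac b{\beta(\I)}\Big)^+
\qquad\text{and}\qquad \alpha(\N_\I)\ge\tau_0.
\]
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: removing two layers.} Let $c$ be the number of caches. First take $\Z$ to be all
receivers and $E$ to be the set of selectors. Condition \eqref{eq:layer} holds. The layer of
height one consists of the base-load part of all messages whose index contains no selector.
Deleting it lowers the rate by $\tau_1=q^{2n}-q^c$.

Next take $\Z=\{t_0,\dots,t_k\}$ with the trivial order, $E=A_g$, and the blocks $P_{t_i}$.
Condition \eqref{eq:layer} holds again. The layer of height $\lambda q/\gamma$ consists of all
remaining messages of the $t_i$ that $g$ does not know. Deleting it lowers the rate by
$\tau_2=(\lambda q/\gamma)(q^{|A_g|}-q^c)$. If $\J$ is what remains, Lemma~\ref{lem:layer} gives
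\begin{equation}\label{eq:step1}
\beta(\N_\I)=\tau_1+\tau_2+\beta(\J).
\end{equation}

\emph{Step 2: the remaining messages.} The receivers $\bar t_i$ want nothing in $\J$, and we
discard them.

The remaining messages of $u_j$ and $v_j$ have indices that contain $x_j$ or $y_j$ and no other
selector. All other receivers know them. The load of $u_j$ and of $v_j$ is
$(1-\theta)/\theta$. Indices whose only selector is $x_j$ have total weight $\gamma q^{2n-1}$.
Within these, the blocks $P_{u_j}$ and $P_{v_j}$ are avoided independently, each with
probability $\theta$. Indices that contain $y_j$, and no other selector except possibly $x_j$,
have total weight $\gamma q^{2n-2}$ and are known to $u_j$. After merging, we obtain exactly the
messages $a_j,a'_j,e_j,e'_j$ of Table~\ref{tab:core}, with the above $w$ and with
\begin{equation}\label{eq:pi}
\pi=\gamma q^{2n-1}(1-\theta)^2,\qquad \pi'=\pi+\frac{w}{q\theta}.
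\end{equation}

The messages of $g$ form a set $C$ of size $\kappa$. No $u_j$ or $v_j$ knows any of it, and $g$
knows all other messages of $\J$. Receiver $t_i$ knows a part of $C$ of size $\gamma\kappa$,
through its single cache $P_{t_i}$. A part of size $\gamma q^k\kappa$ is known to $t_i$ and to no
other $t_{i'}$.

Let $M_i$ be the set of remaining messages of $t_i$. No member of $B_i$ knows any of them. The
second layer took the amount $\zeta=\lambda q^{|A_g|+1}$ from each $t_i$. We have
$\zeta\le\theta q\Lambda$, because $A_g\cup P_{t_1}$ contains $A_{t_1}$ and at least one further
block of $d$ caches. The remaining sizes are
\[
s(M_0)=\Lambda-\zeta,\qquad s(M_i)=q\Lambda-\zeta\quad(i\in[k]).
\]
Call a symbol of $M_i$ \emph{stray} if some $u_j$ or $v_j$ outside $B_i$ does not know it, and
\emph{clean} otherwise. By the union bound and \eqref{eq:theta}, the stray symbols of $M_i$ have
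size at most
\begin{equation}\label{eq:stray}
2n\theta\Lambda\le q^{k+1}\Lambda/2=\gamma q^k\kappa.
\end{equation}
A clean symbol of $M_i$ is known to every $t_{i'}$ with $i'\ne i$, because $t_{i'}$ lies above a
member of $B_{i'}\setminus B_i$.

Define $\nu_0=s(M_0)-\gamma\kappa$ and $\nu=s(M_1)-\gamma\kappa$. By \eqref{eq:Lambda} and
$\theta\le1/4$,
\[
\nu=q\Lambda/2-\zeta\ge q\Lambda/4\ge w,\qquad \nu_0-\nu=\gamma\Lambda\ge w.
\]
By \eqref{eq:pi}, also $\gamma\Lambda=\pi'-\pi-(b-1)w$. So \eqref{eq:cond} holds. Let $\J_0$ be the
core with these parameters.

\emph{Step 3: $\beta(\J)=\kappa+\beta(\J_0)$.} For the upper bound, choose a part of each $M_i$ of
size $\gamma\kappa$ that includes all its stray symbols. Add it, symbol by symbol, to the positions
of $C$ known to $t_i$. By \eqref{eq:stray}, the stray symbols can be put in positions known to no
other $t_{i'}$. Send the resulting string, which has size $\kappa$.

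Receiver $g$ knows everything that was added, and so decodes $C$. In a position known to $t_i$,
any symbol added for another $t_{i'}$ is clean, so $t_i$ decodes its own symbol. What is left of
$M_i$ is clean and plays the role of $m_i$. A code for $\J_0$ completes the delivery.

For the lower bound, take $h$ for $\J$ from Lemma~\ref{lem:coding}(a). Let $h'=h(\cdot\mid C)$,
with each $M_i$ grouped into one message $m_i$. We check that $h'$ is feasible for $\J_0$. The
conditions for $u_j$ and $v_j$ follow from \eqref{eq:dec}, since these receivers know none of
$C$, and members of $B_i$ know none of $M_i$. Let $C_i$ be the part of $C$ known to $t_i$. Then
\[
h'(m_i)\ge h(M_i\mid C\setminus C_i)-h(C_i)\ge s(M_i)-\gamma\kappa,
\]
which is the condition for $t_i$. Finally $h(C)\ge\kappa$ by \eqref{eq:dec}. Hence
Lemma~\ref{lem:coding}(b) gives $\beta(\J_0)\le\beta(\J)-\kappa$.

Together with \eqref{eq:step1} and Lemma~\ref{lem:core}, this proves the formula for
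$\beta(\N_\I)$, with
\[
\tau_0=\tau_1+\tau_2+\kappa+D.
\]

\emph{Step 4: the acyclic bound.} Let $i=f(1)$. List $v_1$, then the other receivers below $t_i$,
then $t_i$, then the remaining receivers below $g$, then $g$, and then the other $t_{i'}$. By
Lemma~\ref{lem:layer}, the two layers contribute at least $\tau_1+\tau_2$ to \eqref{eq:alpha}.
From $\J$, this ordering counts $a'_1$, $e'_1$, $M_i$ and $C\setminus C_i$. Their total size is
$w+\pi'+(\nu+\gamma\kappa)+q\kappa=D+\kappa$.
\end{IEEEproof}

\section{Extension to Every Access Degree $r\ge2$}\label{sec:two}

Call a network \emph{pointed} if its access sets are distinct and have at least two elements,
and if each receiver $z$ has a cache $\hat z\in A_z$, its \emph{hub}, such that $\hat z\in A_y$
implies $A_z\subseteq A_y$. Different receivers then have different hubs. The network $\N_\I$ is
pointed, with any cache of $P_z$ as the hub of $z$.

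Let $\N$ be pointed, with $c$ caches. Put $S_z=A_z\setminus\{\hat z\}$ and
$\varepsilon=1/(c\sum_z\ell_z)$. Define a network $\N'$ on the same caches, with the following
receivers:
\begin{itemize}
\item for each cache $x$ that is not a hub, a receiver with access set $\{x\}$ and load $1$;
\item for each $z$ and each $x\in S_z$, a receiver with access set $\{\hat z,x\}$ and load
$1/|S_z|$;
\item for each $z$, a \emph{light} receiver with access set $\{\hat z\}$ and load
$\varepsilon\ell_z$.
\end{itemize}

\begin{lemma}\label{lem:two}
With $R_c=q+q^2+\dots+q^c=(q/\gamma)(1-q^c)$, we have
\[
\beta(\N')=R_c+\varepsilon\beta(\N),\qquad \alpha(\N')\ge R_c+\varepsilon\alpha(\N).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Delivery scheme.} For each cache $x$ and each $T$ with $x\notin T$, we form a packet
$V_{x,T}$ of size $p(T)$ from messages with index $T$. If $x$ is not a hub, the packet is the
message of the receiver $\{x\}$. If $x=\hat z$, the packet contains the messages of the receivers
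$\{\hat z,x'\}$ with $x'\in S_z\setminus T$. When $T$ meets $S_z$, this leaves room of size at
least $p(T)/c$. In that case we also put in the packet all the light messages with index $T$.
They fit by the choice of $\varepsilon$. Any remaining room is filled with zeros.

As in \cite{MaNdec}, the server sends $\sum_{x\in S}V_{x,S\setminus\{x\}}$ for every nonempty
$S\subseteq[c]$. The total size is $R_c$, and whoever reads cache $x$ recovers all the packets
$V_{x,T}$. This serves every receiver that is not light. The light receiver of $z$ now knows every
light message whose index meets $A_z$, either from $\hat z$ or from the packets. What remains is
$\N$ scaled by $\varepsilon$.

\emph{Lower bound.} Give every receiver made from $z$ the access set $A_z$. This cannot increase
the rate. These receivers then merge into a single receiver of load $1+\varepsilon\ell_z$. Order
the resulting receivers by inclusion of their access sets. Let the block of $z$ be $\{\hat z\}$,
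let the block of the receiver $\{x\}$ be $\{x\}$, and let $E=\emptyset$. Since $\N$ is pointed,
\eqref{eq:layer} holds. The layer of height $q/\gamma$ takes load one from every receiver. By
Lemma~\ref{lem:layer}, deleting it lowers the rate by $R_c$. It leaves $\N$ scaled by
$\varepsilon$.

\emph{Acyclic bound.} If $A_y\subseteq A_z$ and $y$ comes after $z$, then moving $y$ to just before
$z$ does not decrease the sum in \eqref{eq:alpha}. So some optimal ordering for $\N$ respects
inclusion. Go through this ordering. For each $z$, list the receivers $\{x\}$ of the non-hub
caches $x\in A_z$ that are not yet listed, and then all the receivers made from $z$. List any
remaining receivers last. Caches are then introduced one at a time, each with non-light load one,
which contributes $R_c$. The light receivers contribute $\varepsilon\alpha(\N)$.
\end{IEEEproof}

\begin{example}
Let $\N$ have one receiver of load one, with access set $\{1,2,3\}$ and hub $3$. Then $\N'$ has
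load $1$ on $\{1\}$ and on $\{2\}$, load $1/2$ on $\{1,3\}$ and on $\{2,3\}$, and load $1/3$ on
$\{3\}$. Its optimal rate is $q+q^2+q^3+q^3/3$. The light receiver reads one cache, yet it adds
only $q^3/3$ to the rate, as if it read all three.
\end{example}

\begin{theorem}\label{thm:two}
Let $r\ge2$ and let $\gamma\in(0,1)$ be rational. From a pointed network $\N$ with $c$ caches and
rational loads, one can construct an association $\LL$ of degree $r$ on $c+r$ caches and rationals
$\xi,\xi'>0$, all independent of the class of codes, such that
\[
\beta(\LL)=\xi+\xi'\beta(\N),\qquad\alpha(\LL)\ge\xi+\xi'\alpha(\N).
\]
\end{theorem}
\begin{IEEEproof}
Let $\ell$ be the total load of $\N'$. Add two caches $o,o'$, and add $o$ to every access set of
size one. Add a receiver $z_*$ with access set $\{o,o'\}$ and load
$\ell_*=\ell\gamma^{-c}q^{-2}$. The resulting network $\N''$ has degree two. We claim that
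\begin{equation}\label{eq:heavy}
\beta(\N'')=q^2\big(\ell_*+\beta(\N')\big).
\end{equation}

The message $(z_*,[c])$ has size $\ell$, and all other receivers know it. The messages whose
indices meet $\{o,o'\}$ have total size at most $\ell$, and $z_*$ knows them. Add their
concatenation to $(z_*,[c])$, and send this sum together with the other messages of $z_*$. This
costs $q^2\ell_*$ and leaves $\N'$ scaled by $q^2$.

Conversely, delete all messages whose indices meet $\{o,o'\}$. Then $z_*$ knows nothing, so each
of its messages forms a one-element set $Q$ to which Lemma~\ref{lem:clique} applies. Removing them
lowers the rate by $q^2\ell_*$ and again leaves $\N'$ scaled by $q^2$. This proves
\eqref{eq:heavy}. Listing $z_*$ first shows that $\alpha(\N'')\ge q^2(\ell_*+\alpha(\N'))$.

Now add $r-2$ caches that every receiver reads, and multiply all loads by a common denominator.
Both operations scale $\alpha$ and $\beta$ by the same factor. The theorem follows from
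Lemma~\ref{lem:two}.
\end{IEEEproof}

\section{Optimal Delivery for Arbitrary Associations}\label{sec:cons}

From here on, $\beta$ is the unrestricted rate and $\beta_\F$ is the linear rate.

\begin{theorem}\label{thm:main}
Fix $r\ge2$ and a rational $\gamma\in(0,1)$. Given an index coding instance $\I$ with messages of
size one and at least one request, and a rational $b\ge1$, one can compute an association $\LL$ of
degree $r$ and rationals $\tau,\Delta>0$ such that $\alpha(\LL)\ge\tau$ and
\[
R^*(\LL)=\tau+\Delta\Big(1-\frac b{\beta(\I)}\Big)^+,\qquad
R^*_\F(\LL)=\tau+\Delta\Big(1-\frac b{\beta_\F(\I)}\Big)^+
\]
for every finite field $\F$. The computation takes polynomial time when the numbers $L_A$ are
written in binary.
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{thm:two} to the network of Theorem~\ref{thm:embed}, and put
$\tau=\xi+\xi'\tau_0$ and $\Delta=\xi'w$. By \eqref{eq:theta}, $d=O(k+\log n+\log b)$, and there
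are $O(dkn)$ caches. All loads and constants are given by explicit rational expressions in which
the exponents are polynomially bounded. They therefore have polynomial length.
\end{IEEEproof}

With $b=1$, the rate $R^*(\LL)$ is an affine function of the symmetric capacity $1/\beta(\I)$.
Conversely, every association is an index coding instance with rational sizes. So the two problems
are computably equivalent.

\subsection{Linear and Nonlinear Delivery}

Blasiak, Kleinberg and Lubetzky \cite{BKL} construct instances from the Fano and non-Fano
matroids. The first has $\beta_\F=4$ in characteristic two and $\beta_\F>4$ in odd characteristic.
For the second the two cases are reversed. They also construct instances with
$\beta<\inf_\F\beta_\F$, where the infimum is over all finite fields. Since $1-1/x$ is strictly
increasing, Theorem~\ref{thm:main} with $b=1$ gives the following.

\begin{corollary}\label{cor:nonlinear}
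For every $r\ge2$ and rational $\gamma\in(0,1)$, some association of degree $r$ has
$R^*(\LL)<\inf_\F R^*_\F(\LL)$. There is also an association whose linear rate is strictly smaller
in characteristic two than in any odd characteristic, and one for which the opposite holds.
\end{corollary}

\subsection{Undecidability}

Let $\overline{\Gamma^*_n}$ be the closure of the set of entropy vectors of $n$ finite random
variables. It is a convex cone. Yashfe \cite[Theorem~1]{Yashfe} proved that no algorithm decides,
given $n$ and an integer vector $\varphi$, whether $\varphi\in\overline{\Gamma^*_n}$. We transfer
this to index coding. The argument follows the known encodings of matroids and entropy vectors as
coding problems \cite{ESG,CG}, and is included for completeness.

\begin{lemma}\label{lem:undec}
No algorithm decides whether $\beta(\I)\le b$, given an instance $\I$ with integer sizes and an
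integer $b\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be an integer vector indexed by the subsets of $[n]$, and put $\Phi=\varphi([n])$. We
may assume that $\varphi(\emptyset)=0$, $\Phi\ge1$ and $0\le\varphi(A)\le\Phi$ for all $A$, since
the other cases are trivial. The instance $\I$ has a message $x_i$ of size $\varphi(\{i\})$ for
each $i\in[n]$. For each $A\subseteq[n]$, it has messages $y_A$ and $y'_A$ of sizes $\varphi(A)$ and
$\Phi-\varphi(A)$, and two receivers. One knows $y_A$ and wants $x_A=(x_i)_{i\in A}$. The other
knows $x_A$ and $y'_A$, and wants everything else. Put $b=s(\M)-\Phi$. We show that
$\beta(\I)\le b$ if and only if $\varphi\in\overline{\Gamma^*_n}$.

Suppose that $\beta(\I)\le b$, and let $X$ be the broadcast in a sequence of codes of rate
$b+o(1)$. The entropy of all messages given $X$ is at least $\Phi F-o(F)$. By Fano's inequality,
the second receiver of $A$ gives $H(x_A\mid X)\ge\varphi(A)F-o(F)$, and the first gives
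$H(x_A\mid X)\le\varphi(A)F+o(F)$. The vector $(H(x_A\mid X)/F)_A$ is a nonnegative combination of
entropy vectors. Hence $\varphi\in\overline{\Gamma^*_n}$.

Conversely, let the entropies of $(U_1,\dots,U_n)$ be within $\delta$ of $\varphi$, and take $F$
independent copies. Let $Z_{x_i}$, $Z_{y_A}$ and $Z_{y'_A}$ be hashes of $U_i^F$, $U_A^F$ and
$U_{[n]}^F$ respectively, where $Z_m$ has size $s(m)+3\delta$. By the Slepian--Wolf theorem
\cite{EGK}, the hashes can be chosen so that, with high probability, $Z_{x_i}$ determines $U_i^F$,
$Z_{y_A}$ determines $U_A^F$, and $(U_A^F,Z_{y'_A})$ determines $U_{[n]}^F$.

Consider the test channel $X=W+Z$, with $W$ uniform and independent of $Z$. From $X$ and its
known components of $W$, a receiver finds the same components of $Z$. From these it finds the
wanted components of $Z$, and hence those of $W$. So $h/F$ is feasible for large $F$, and
\[
h(\M)/F=\big(H(X)-H(Z)\big)/F\le s(\M)-\Phi+O(\delta).
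\]
Lemma~\ref{lem:coding}(b) gives $\beta(\I)\le b$ as $\delta\to0$.
\end{IEEEproof}

\begin{corollary}\label{cor:tight}
Fix $r\ge2$ and a rational $\gamma\in(0,1)$. No algorithm decides, given an association $\LL$ of
degree $r$, whether $R^*(\LL)=\alpha(\LL)$. No algorithm decides, given $\LL$ and a rational $R$,
whether $R^*(\LL)\le R$.
\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{thm:main} we have $\tau\le\alpha(\LL)\le R^*(\LL)$. So $\beta(\I)\le b$ is
equivalent to $R^*(\LL)\le\tau$. It is also equivalent to the conjunction of $\alpha(\LL)=\tau$ and
$R^*(\LL)=\alpha(\LL)$. Since $\alpha(\LL)$ is computable from \eqref{eq:alpha}, either algorithm
would contradict Lemma~\ref{lem:undec}.
\end{IEEEproof}

A recent preprint of Chen \cite[Theorem~9]{Chen} proves the following. Given a single-unicast
instance $\I$ and a positive integer $k_0$, it is undecidable whether $\beta(\I)<k_0$, even under
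the promise that $\beta_\F(\I)=k_0$ for every finite field $\F$. Only the next corollary uses this
result.

\begin{corollary}\label{cor:linopt}
Fix $r\ge2$ and a rational $\gamma\in(0,1)$. Suppose that we are given an association $\LL$ of
degree $r$ and a rational $R_0$, with the promise that $R^*_\F(\LL)=R_0$ for every finite field
$\F$. It is undecidable whether $R^*(\LL)=R_0$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $b=1$, and put $R_0=\tau+\Delta(1-1/k_0)$.
\end{IEEEproof}

\begin{remark}
These results concern the exact rate under the fixed decentralized placement. The associations
that we construct have polynomially many caches but can have exponentially many users, and the
ratio $\Delta/\tau$ is very small. We do not prove hardness of approximation within a constant
factor, nor a large multiplicative gap between linear and nonlinear delivery.
\end{remark}

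\section{Conclusion}\label{sec:concl}

With one cache per user, the optimal decentralized delivery rate has a closed form for every
association. We have shown that with two caches per user, at any fixed rational cache fraction in
$(0,1)$, the optimal rates encode the broadcast rates of all index coding instances. Hence the
exact characterization in \cite{DTR} cannot be extended to all associations by linear schemes,
and no algorithm can recognize the associations for which the acyclic bound is tight. It remains
open whether, for fixed $r$, the rate can be approximated efficiently within a factor that does
not depend on $\gamma$. It is also open whether the problem stays undecidable when each set of
caches serves at most one user.

\end{document}
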